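\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}

\title{Doubly Robust Confidence Bounds for Copula Sensitivity Analysis of the Surrogate Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurate nuisance estimates must be for a copula sensitivity analysis of the surrogate index to be valid. The existing theory requires both the surrogacy score and the conditional outcome distribution to converge faster than $n^{-1/4}$. We show that coverage needs much less. Suppose that the outcome lies in $[0,1]$, the propensity and sampling scores are known, and the nuisance functions are fitted on a separate sample. The downward bias of the debiased upper bound is then at most $\Lambda(C)$ times the \emph{smaller} of the two excess log losses. The index $\Lambda(C)$ is finite for positively dependent Gaussian, Frank, Plackett, Clayton, and Gumbel copulas, and infinite under surrogacy. Lower bounds follow by reflection. When both limiting copulas have a finite index in this sense, the Wald interval covers the identified set, possibly conservatively, as soon as either loss is $o(n^{-1/2})$. For Frank and Plackett copulas, and Gaussian copulas with Kendall's tau below $1/2$, the sampling score may also be estimated: under overlap, rates faster than $n^{-1/4}$ for the two scores suffice, with no accuracy condition on the outcome learner. For every copula, no procedure improves on the constant $\Lambda(C)$ uniformly over distributions. We also find the smallest copula with a given index, which is a mixture of Plackett copulas.
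\end{abstract}

\section{Introduction}

Decisions about a treatment often have to be made before its long-term outcome is recorded. The surrogate index of Athey et al.\ (2025) fills this gap with two samples. An experiment links the treatment to short-term surrogates, and an observational sample links the surrogates to the long-term outcome. The average treatment effect (ATE) is identified if the samples are comparable and if treatment and outcome are independent given the surrogates. The second condition, surrogacy, is often doubtful.

Fan et al.\ (2026) replace it with bounds $C_L\le C_o\le C_U$ on the conditional copula of treatment and outcome. They derive the identified set $[\tau_{C_L},\tau_{C_U}]$ and debiased estimators of its endpoints. The weaker identifying assumption appears to carry a statistical cost. Under surrogacy, the bias of the debiased estimator is a product of two nuisance errors, so an accurate learner can compensate for a poor one. For other copulas the squared errors enter as well. Their Theorem 5.1 accordingly requires the surrogacy score and the entire conditional quantile function each to converge faster than $n^{-1/4}$. With many surrogates, this may be as hard to defend as surrogacy.

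This paper shows that, for coverage, the comparison goes the other way. Let the outcome lie in $[0,1]$ and let the propensity and sampling scores be known. Write $D_\rho$ and $D_g$ for the excess log losses of the two learners, fitted on a separate sample. These losses play the role of squared estimation errors. We attach an index $\Lambda(C)\in[0,\infty]$ to every copula and prove that, when it is finite,
\begin{equation}\label{eq:intro}
\text{downward bias of }\widehat\tau_C\ \le\ \Lambda(C)\min\{D_\rho,D_g\}.
\end{equation}
The index is finite for the positively dependent members of all five families used by Fan et al.\ (2026). For the Gaussian copula with Kendall's tau $\varrho_K>0$ it equals $\frac14\cot(\pi\varrho_K/2)$. A Wald upper bound is therefore valid if either loss is $o(n^{-1/2})$. The other learner may converge slowly or be inconsistent, and the researcher need not know which is which. Negatively dependent copulas give valid lower bounds by reflection. Section~\ref{sec:est} also treats an estimated sampling score.

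The mechanism is simple. The squared errors that spoil two-sided inference have a known sign, and they move the estimated endpoints outward. A copula with finite index has enough curvature for them to absorb the product term whenever one error is much larger than the other. The independence copula has no such curvature. Thus relaxing surrogacy is what produces the extra robustness.

We then show that \eqref{eq:intro} cannot be improved by any procedure. Suppose that the losses are only known to be at most $\delta_\rho$ and $\delta_g$, and that the two scores are known as above. The table gives the order of the margin that a confidence bound must add to its sampling error. Each margin is sufficient, and is necessary already for binary outcomes.
\begin{center}
\begin{tabular}{lc}
\hline
Inference problem & Margin\\
\hline
Both sides of $\tau_C$, for $C\ne\Pi$ in the five families & $\max\{\delta_\rho,\delta_g\}$\\
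Either side of the ATE under surrogacy ($C=\Pi$) & $(\delta_\rho\delta_g)^{1/2}$\\
Upper side of $\tau_C$, for $0<\Lambda(C)<\infty$ & $\min\{\delta_\rho,\delta_g\}$\\
Upper side of the worst-case upper bound & $0$\\
\hline
\end{tabular}
\end{center}
The second and fourth rows are familiar. The third is our main result, and $\Lambda(C)$ is its best uniform constant for every copula. Finally, we determine exactly how far one must depart from surrogacy to obtain a given constant. Among copulas with index at most $\lambda$ there is a pointwise smallest one, and it has a closed form.

Our results relate to two literatures. The first studies the limits of debiased machine learning (Chernozhukov et al., 2018). For bilinear functionals, the product rate is optimal when only the learners' errors are restricted (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Inference from one accurate learner has therefore required additional conditions on the fitted functions (Benkeser et al., 2017; van der Laan et al., 2024). Gu et al.\ (2026) use the structure of a fitted class to remove its first-order stochastic error. They also show that its approximation error remains first order when the other nuisance function cannot be estimated. In \eqref{eq:intro}, the whole error of the better learner enters at second order, with no added condition.

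The second literature uses duality to obtain bounds that remain valid under misspecification. Dorn et al.\ (2025) introduce doubly valid estimators for the marginal sensitivity model; see also Jin et al.\ (2022). Ji et al.\ (2023) obtain valid bounds on functionals of two potential outcomes from arbitrary outcome models in randomized experiments. We owe to this work the idea that an outward bias is harmless and can dominate other errors, and the fourth row of the table is an instance of it. These papers exploit a representation of the bound as an infimum over dual functions. A copula other than the Fr\'echet upper bound is not jointly concave, so weak duality does not give \eqref{eq:intro}. To our knowledge, the bound by the smaller loss, its exact constant, and the smallest copula are new.

Section~\ref{sec:setup} sets up the model and Section~\ref{sec:index} introduces the index. Section~\ref{sec:est} contains the inference results and Section~\ref{sec:opt} their optimality. Section~\ref{sec:ext} covers ordered treatments and unmeasured confounding, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

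\section{Setup and Identification Under Copula Bounds}\label{sec:setup}

Each unit has a sample label $P\in\{E,O\}$, covariates $X$, a binary treatment $W$, surrogates $S=S(W)$, and a long-term outcome $Y=Y(W)$. Write $Z=(S,X)$. The target is $\tau=\E[Y(1)-Y(0)\mid P=E]$. Fix $\epsilon\in(0,1/2)$.

\begin{assumption}[Sampling, Randomization, and Comparability]\label{as:model}
(i) We observe $n$ independent copies of $(P,Z,\one_{P=E}W,\one_{P=O}Y)$, and $Y\in[0,1]$.
(ii) Given $X$ and $P=E$, the treatment is independent of the potential outcomes. The propensity score $p(X)=\Prob(W=1\mid X,P=E)$ is known and lies in $[\epsilon,1-\epsilon]$.
(iii) $P$ and $Y$ are independent given $Z$, and the sampling score $\Prob(P=E\mid Z)$ lies in $[\epsilon,1-\epsilon]$.
\end{assumption}

Let $\varphi=\Prob(P=E)$ and $a(X)=1/\{p(X)(1-p(X))\}$. The nuisance functions are the surrogacy score, the conditional survival function, and the sampling odds:
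\[
\rho(Z)=\Prob(W=1\mid Z,P=E),\quad g_y(Z)=\Prob(Y>y\mid Z,P=O),\quad
\omega(Z)=\frac{\Prob(P=E\mid Z)}{\Prob(P=O\mid Z)}.
\]
For a function $f_y(Z)$ we use the weighted average
\[
\langle f\rangle=\E\Big[a(X)\int_0^1f_y(Z)\,dy\ \Big|\ P=E\Big].
\]
To a copula $C$ of $(Y,W)$ we associate the function
\[
K(r,g)=r+g-1+C(1-g,1-r).
\]
It is the probability of $\{W=1,Y>y\}$ when the two events have probabilities $r$ and $g$. Define
\begin{equation}\label{eq:tau}
\tau_C=\langle K(\rho,g)-pg\rangle .
\end{equation}

Randomization gives $\tau=\E[a(X)(W-p(X))Y\mid P=E]$. Writing $Y=\int_0^1\one\{Y>y\}dy$ and using comparability shows that $\tau=\tau_C$ if $C$ is the copula of $(Y,W)$ given $Z$ in the experiment. This is Theorem 3.1 of Fan et al.\ (2026), expressed with survival functions. If that copula lies between $C_L$ and $C_U$ at every $Z$, the same calculation gives $\tau\in[\tau_{C_L},\tau_{C_U}]$, which is their identified set. Surrogacy corresponds to $\Pi(u,v)=uv$, and the worst-case upper bound to $C_+(u,v)=\min(u,v)$.

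The \emph{reflection} of $C$ is the copula $\widetilde C(u,v)=v-C(1-u,v)$. Since $\langle\rho-p\rangle=0$, the value of $\tau_{\widetilde C}$ for the outcome $1-Y$ is $-\tau_C$. It is therefore enough to study upper bounds. Reflection reverses the sign of Kendall's tau and maps each of the Gaussian, Frank, and Plackett families to itself.

\section{A Robustness Index for Copulas}\label{sec:index}

\subsection{Definition and Main Inequality}

Let $H(t)=-t\log t-(1-t)\log(1-t)$. For $t\in[0,1]$ and $s\in(0,1)$, let
\begin{equation}\label{eq:kl}
\kl(t,s)=t\log\frac ts+(1-t)\log\frac{1-t}{1-s}=H(s)+H'(s)(t-s)-H(t).
\end{equation}
This is the excess log loss from predicting $s$ when the true probability is $t$. It lies between $2(t-s)^2$ and $(t-s)^2/\{s(1-s)\}$.

\begin{definition}[Robustness Index]
$\Lambda(C)$ is the infimum of the $\lambda\ge0$ for which both $C(u,v)+\lambda H(u)$ and $C(u,v)+\lambda H(v)$ are concave on $[0,1]^2$. It is $\infty$ if there is no such $\lambda$.
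\end{definition}

The definition asks that the entropy of \emph{either margin alone} make the copula jointly concave. A finite infimum is attained. The index is unchanged if $C$ is replaced by $K$, because $H(t)=H(1-t)$.

Fix $(\hat r,\hat g)\in(0,1)^2$. Write $\widehat K$, $\widehat K_r$, and $\widehat K_g$ for the value and partial derivatives of $K$ at this point. If $\Lambda=\Lambda(C)<\infty$ and $K$ is not differentiable there, let $(\widehat K_r+\Lambda H'(\hat r),\widehat K_g)$ be a measurably chosen supergradient of $K+\Lambda H(r)$. Define the remainder
\[
R=K(r,g)-\widehat K-\widehat K_r(r-\hat r)-\widehat K_g(g-\hat g).
\]

\begin{lemma}\label{lem:main}
If $\Lambda(C)<\infty$, then $\widehat K_r,\widehat K_g\in[0,1]$ and, for all $(r,g)\in[0,1]^2$,
\[
R\le\Lambda(C)\min\{\kl(r,\hat r),\kl(g,\hat g)\}.
\]
\end{lemma}

The point $(\hat r,\hat g)$ need not be close to $(r,g)$.

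\subsection{Families of Copulas}

One further property will be used when the sampling score is estimated.

\begin{definition}[Curved Copula]
A copula is \emph{curved} if it is twice continuously differentiable on $(0,1)^2$, is concave in each argument, and satisfies $C_{uu}\le-\kappa$ and $C_{uv}\le L$ on $(0,1)\times[\epsilon,1-\epsilon]$ for some constants $\kappa,L>0$.
\end{definition}

\begin{proposition}\label{prop:fam}
(i) $\Lambda(C)=0$ if and only if $C=C_+$, and $\Lambda(\Pi)=\infty$.

(ii) The Gaussian copula with correlation $\vartheta\in(0,1)$ and Kendall's tau $\varrho_K$ has
\[
\Lambda(C)=\frac{\sqrt{1-\vartheta^2}}{4\vartheta}=\frac14\cot\frac{\pi\varrho_K}{2}.
\]

(iii) The index is finite for the Frank $(\vartheta>0)$, Plackett $(\vartheta>1)$, Clayton $(\vartheta>0)$, and Gumbel $(\vartheta>1)$ copulas.

(iv) For each copula in (ii) and (iii) there is $M<\infty$ such that $R\ge-M\{\kl(r,\hat r)+\kl(g,\hat g)\}$.

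(v) The Frank and Plackett copulas in (iii) are curved. So is the Gaussian copula with $0<\varrho_K<1/2$.
\end{proposition}

\subsection{A Numerical Illustration}

In a balanced experiment $a(X)=4$. For the Gaussian copula, the constant that multiplies the unweighted excess log loss in \eqref{eq:intro} is then $\cot(\pi\varrho_K/2)$:
\begin{center}
\begin{tabular}{lcccccc}
\hline
$\varrho_K$ & 0.05 & 0.10 & 0.25 & 0.50 & 0.75 & 0.90\\
$\cot(\pi\varrho_K/2)$ & 12.71 & 6.31 & 2.41 & 1.00 & 0.41 & 0.16\\
\hline
\end{tabular}
\end{center}
Take a binary outcome and a known sampling score, and let both learners predict $1/2$ everywhere. Suppose that $(\rho,g)$ equals $(0.51,0.75)$ or $(0.49,0.25)$ with equal probability. The surrogacy score is then nearly right and the outcome model is badly wrong. Under surrogacy, the debiased estimator is biased downward by $4\times0.01\times0.25=0.01$. At $\varrho_K=0.25$, its downward bias is at most $2.42\,\kl(0.51,0.5)<0.0005$. The latter bound holds whatever the outcome learner predicts.

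\section{Debiased Estimation and Inference}\label{sec:est}

\subsection{Orthogonal Moment Function}

\begin{assumption}[Learners]\label{as:learn}
The measurable functions $\hat\rho(Z)\in(0,1)$, $\hat g_y(Z)\in(0,1)$, $\hat\omega(Z)\in[0,1/\epsilon]$, and $\hat q(X)\in[-2/\epsilon,2/\epsilon]$ are computed from a training sample that is independent of the $n$ observations.
\end{assumption}

All probabilities below are conditional on the training sample. Assumption~\ref{as:learn} does not require any learner to be consistent. Evaluate $\widehat K,\widehat K_r,\widehat K_g$ at $(\hat\rho(Z),\hat g_y(Z))$, and set
\begin{align}
\psi={}&\one_{P=E}\,a(X)\int_0^1\big\{\widehat K-p\hat g_y+\widehat K_r(W-\hat\rho)\big\}dy-\one_{P=E}(W-p)\hat q(X)\nonumber\\
&+\one_{P=O}\,a(X)\hat\omega\int_0^1(\widehat K_g-p)\big(\one\{Y>y\}-\hat g_y\big)dy.\label{eq:psi}
\end{align}
The term with $\hat q$ has mean zero and serves only to reduce variance. With $\hat\varphi=n^{-1}\sum_i\one_{P_i=E}$, define
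\[
\widehat\tau_C=\frac1{n\hat\varphi}\sum_{i=1}^n\psi_i,\qquad
\hat\sigma_C^2=\max\Big\{\epsilon^2,\ \frac1{n\hat\varphi^2}\sum_{i=1}^n(\psi_i-\widehat\tau_C\one_{P_i=E})^2\Big\}.
\]
The floor on $\hat\sigma_C$ avoids a nondegeneracy assumption on the learners. If $\hat\varphi=0$, we report an infinite confidence bound.

\begin{remark}
At the true nuisance functions, $\int K\,dy=\rho\mu_{C,1}$, $\int K_r\,dy=d_C$, and $K_g=\rho\sigma_{C,1}$ in the notation of Fan et al.\ (2026). With $\hat q=\bar\mu_{C,1}/p+\bar\mu_{C,0}/(1-p)$, the function $(\psi-\tau\one_{P=E})/\varphi$ is their orthogonal moment. The one change is that \eqref{eq:psi} computes the weighted surrogate indices and their correction terms from a single fitted pair $(\hat\rho,\hat g)$. Our results use this compatibility.
\end{remark}

\subsection{Asymptotic Theory}

Measure the learners' errors by
\begin{gather*}
D_\rho=\langle\kl(\rho,\hat\rho)\rangle,\qquad D_g=\langle\kl(g,\hat g)\rangle,\qquad
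D=\big\langle\min\{\kl(\rho,\hat\rho),\kl(g,\hat g)\}\big\rangle,\\
e_\rho^2=\langle(\rho-\hat\rho)^2\rangle,\qquad e_g^2=\langle(g-\hat g)^2\rangle,\qquad e_\omega^2=\langle(1-\hat\omega/\omega)^2\rangle .
\end{gather*}
Clearly $D\le\min\{D_\rho,D_g\}$. When a learner's predictions are bounded away from $0$ and $1$, its excess log loss is $o(n^{-1/2})$ exactly when its $L^2$ error is $o(n^{-1/4})$. Let
\[
b=\tau_C-\E[\psi]/\varphi
\]
be the downward bias, and let $z_{1-\alpha}$ be the standard normal quantile, with $\alpha\in(0,1/2)$.

\begin{theorem}[Validity]\label{thm:valid}
Suppose Assumptions~\ref{as:model} and~\ref{as:learn} hold and $\Lambda(C)<\infty$.

(i) $b\le\Lambda(C)D+e_\omega e_g$.

(ii) If $C$ is curved and $\rho,\hat\rho\in[\epsilon,1-\epsilon]$, then, for every outcome learner,
\[
b\le\frac{(Le_\rho+e_\omega)^2}{2\kappa}.
\]

(iii) Consider any sequence of distributions, learners, and copulas satisfying these assumptions with the same $\epsilon$. If $b\le m_n+o(n^{-1/2})$ for numbers $m_n$, then
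\[
\liminf_{n\to\infty}\ \Prob\big(\tau_C\le\widehat\tau_C+m_n+z_{1-\alpha}\hat\sigma_C/\sqrt n\big)\ge1-\alpha .
\]
\end{theorem}

Because part (iii) allows arbitrary sequences, its conclusion is uniform. For the lower endpoint, apply the construction to $1-Y$ with the copula $\widetilde C_L$ and the learner $1-\hat g_{1-y}$, and change the sign of the estimate. Denote the results by $\widehat\tau_{C_L}$ and $\hat\sigma_{C_L}$.

\begin{corollary}[Sensitivity Interval]\label{cor:ci}
Suppose Assumptions~\ref{as:model} and~\ref{as:learn} hold, and $\Lambda(C_U)$ and $\Lambda(\widetilde C_L)$ are finite. Suppose also that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $D+e_\omega e_g=o(n^{-1/2})$;
\item[(b)] $C_U$ and $\widetilde C_L$ are curved, $\rho,\hat\rho\in[\epsilon,1-\epsilon]$, and $e_\rho+e_\omega=o(n^{-1/4})$.
\end{enumerate}
Then, with asymptotic probability at least $1-\alpha$, the identified set $[\tau_{C_L},\tau_{C_U}]$ is contained in
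\[
\big[\widehat\tau_{C_L}-z_{1-\alpha/2}\hat\sigma_{C_L}/\sqrt n,\ \ \widehat\tau_{C_U}+z_{1-\alpha/2}\hat\sigma_{C_U}/\sqrt n\big].
\]
\end{corollary}

When the sampling score is known, as when one study is split at random, (a) holds if either $D_\rho$ or $D_g$ is $o(n^{-1/2})$. Since the minimum in $D$ is pointwise, (a) can even hold when both learners are inconsistent, provided that they fail in different places. Condition (b) concerns only the classification of units as treated, control, or observational. It places no accuracy requirement on the outcome learner and no smoothness requirement on the outcome distribution.

A poor learner can widen the interval. For the copulas in Proposition~\ref{prop:fam}(ii)--(iii), part (iv) of that proposition and the identity \eqref{eq:bias} below give
\begin{equation}\label{eq:other}
b\ge-M(D_\rho+D_g)-e_\omega e_g .
\end{equation}
The outward bias thus vanishes when both learners are consistent in log loss. If $D_\rho+D_g+e_\omega e_g=o(n^{-1/2})$, the estimator is centered at $\tau_C$ to first order, as in Fan et al.\ (2026).

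\begin{remark}[Cross-Fitting]
The bias bounds apply fold by fold. Suppose the number of folds is fixed and the fitted $\psi$ converges in $L^2$ to a fixed function, which may be misspecified. By Chebyshev's inequality, each centered fold average then differs from that of the limit by $o_P(n^{-1/2})$. Corollary~\ref{cor:ci} therefore also holds for the cross-fitted estimator at a fixed distribution.
\end{remark}

\section{Optimality}\label{sec:opt}

\subsection{Lower Bounds for All Procedures}

The lower bounds already hold in a simple submodel. There are no covariates, $S$ is uniform on $[0,1]$, the label $P$ is an independent fair coin, and $Y$ is binary. Fix $(r_0,g_0)\in(0,1)^2$ and set $p=r_0$, so that $a=1/\{r_0(1-r_0)\}$. The learners are the constants $\hat\rho=r_0$, $\hat g=g_0$, and $\hat\omega=\omega=1$.

A distribution of the data is specified by a measurable map $(\rho,g):[0,1]\to[0,1]^2$ with $\int\rho=r_0$. Each is compatible with any copula and with Assumption~\ref{as:model} for $\epsilon<\min(r_0,1-r_0)$. Indeed, generate $(W,Y)$ given $S$ from the copula, and give $(S(w),Y(w))$ the law of $(S,Y)$ given $W=w$, independently of $W$. Let $\Prob_0$ be the distribution under which the learners are exactly right, and let $\tau_0$ be the value of $\tau_C$ there.

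\begin{definition}
A statistic $U$ is an \emph{honest upper bound for the radii} $(\delta_\rho,\delta_g)$ if $\Prob(\tau_C\le U)\ge1-\alpha$ for every distribution in the submodel with $D_\rho\le\delta_\rho$ and $D_g\le\delta_g$. Upper bounds \emph{need a margin} $t$ if, for every $n$, every such $U$ satisfies $\Prob_0(U\ge\tau_0+t)\ge1-\alpha$. Lower bounds are treated symmetrically.
\end{definition}

\begin{theorem}[Necessary Margins]\label{thm:lower}
Let $C$ be any copula.

(i) For each $\lambda\in[0,\Lambda(C))$ there are $(r_0,g_0)$ and $\delta_0>0$ such that, for every $\delta\le\delta_0$, upper bounds need a margin $\lambda\delta$ for the radii $(\delta,\infty)$ or for the radii $(\infty,\delta)$.

For each $(r_0,g_0)$ there are also $c,\delta_0>0$ such that the following hold for all $\delta_\rho,\delta_g\le\delta_0$.

(ii) If $K(r_0,g_0)<\min(r_0,g_0)$, upper bounds need a margin $c\min\{\delta_\rho,\delta_g\}$.

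(iii) If $K(r_0,g_0)>r_0g_0$, lower bounds need a margin $c\max\{\delta_\rho,\delta_g\}$.

(iv) If $C=\Pi$, upper and lower bounds need a margin $c(\delta_\rho\delta_g)^{1/2}$.
\end{theorem}

Theorem~\ref{thm:valid} with $m_n=\Lambda(C)\delta$ gives an asymptotically honest bound for both sets of radii in (i). Under $\Prob_0$ it equals $\tau_0+\Lambda(C)\delta+O_P(n^{-1/2})$. Hence $\Lambda(C)$ is the best constant that is uniform over distributions, and such a constant exists if and only if the index is finite.

Part (ii) shows that, for $C\neq C_+$, the better loss must be $O(n^{-1/2})$ if the bound is to be within $O_P(n^{-1/2})$ of $\tau_0$. Part (iii) matches \eqref{eq:other}, so the dependence of two-sided inference on the worse learner cannot be removed. Part (iv) is the product-rate barrier of Balakrishnan et al.\ (2023) in our design. It is matched by the bound $|b|\le e_\rho e_g$, which holds for $\Pi$ with known $\omega$.

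\subsection{The Smallest Copula with a Given Index}

The index falls from infinity at surrogacy to zero at the worst case. We now describe this trade-off exactly. Let $I(k;r,g)$ be the mutual information of two binary variables with means $r$ and $g$ that both equal one with probability $k$. Let $\mathrm{Pl}_\vartheta$ be the copula of Plackett (1965): $\mathrm{Pl}_\vartheta(r,g)$ is the value of $k$ at which this $2\times2$ table has odds ratio $\vartheta$. For $\lambda>0$, define
\begin{equation}\label{eq:least}
C^\lambda=\int_0^1\mathrm{Pl}_{\exp(t/\lambda)}\,dt .
\end{equation}

\begin{theorem}[Smallest Copula]\label{thm:least}
(i) $C^\lambda$ is a copula with $\Lambda(C^\lambda)=\lambda$. Its associated function is
\[
K^\lambda(r,g)=\max_k\{k-\lambda I(k;r,g)\}.
\]

(ii) Every copula with $\Lambda(C)\le\lambda$ satisfies $C\ge C^\lambda$ pointwise, and hence $\tau_C\ge\tau_{C^\lambda}$.

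(iii) Let $C$ be any copula, including $\Pi$. Let $U$ be any statistic with $\Prob(\tau_C\le U+\lambda D_\rho)\ge1-\alpha$ throughout the submodel. Then $\Prob_0(U\ge\tau_{C^\lambda})\ge1-\alpha$.
\end{theorem}

Thus $C^\lambda$ gives the narrowest sensitivity analysis with robustness constant $\lambda$. By part (iii), a researcher who is certain of surrogacy but wants this much protection from a misspecified surrogacy score can do no better at $\Prob_0$. The expression for $K^\lambda$ is the value of an entropically regularized transport problem (Cuturi, 2013) on a $2\times2$ table.

\section{Extensions}\label{sec:ext}

\subsection{Multi-Valued and Continuous Treatments}

Let $W\in[0,1]$ be a dose, randomized independently of $X$ and the potential outcomes. Suppose it has known mean $p$ and known variance $1/a\ge\epsilon/2$. The target $\tau=a\operatorname{Cov}(W,Y\mid P=E)$ is the least-squares slope of the dose-response curve. Put $\rho_t(Z)=\Prob(W>t\mid Z,P=E)$, and let $\langle\cdot\rangle$ also integrate over $t\in[0,1]$. In \eqref{eq:psi}, set $\hat q=0$, replace $(W,\hat\rho)$ by $(\one\{W>t\},\hat\rho_t)$, and integrate over $t$.

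\begin{proposition}\label{prop:dose}
With these changes, $C_L\le C_o\le C_U$ still implies $\tau\in[\tau_{C_L},\tau_{C_U}]$, and Theorem~\ref{thm:valid}(i) and (iii) continue to hold.
\end{proposition}

\subsection{Unmeasured Confounding}

The same inequality applies to an ordinary observational study with a copula model of selection, such as that of Arellano and Bonhomme (2017). Suppose we observe $(X,W,WY(1))$ with $Y(1)\in[0,1]$. Let $\pi(X)=\Prob(W=1\mid X)$ and $g_y(X)=\Prob(Y(1)>y\mid X)$. Given learners $\hat\pi,\hat g_y\in(0,1)$ from a separate sample, evaluate $K$ and its derivatives at $(\hat\pi,\hat g_y)$ and set
\[
\psi^\dagger=\int_0^1\Big\{\hat g_y+\frac{W\one\{Y(1)>y\}-\widehat K-\widehat K_r(W-\hat\pi)}{\widehat K_g}\Big\}dy .
\]

\begin{proposition}\label{prop:conf}
Suppose the copula of $(Y(1),W)$ given $X$ is at most $C$ pointwise, $\Lambda(C)<\infty$, and $\widehat K_g\ge\epsilon$. Then, for every $\hat g$,
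\[
\E[\psi^\dagger]\le\E[Y(1)]+\epsilon^{-1}\Lambda(C)\,\E[\kl(\pi,\hat\pi)].
\]
Equality holds if the copula is $C$ and both learners are exact.
\end{proposition}

Since $\psi^\dagger$ is bounded, its Wald lower bound for $\E[Y(1)]$, with a variance floor, is valid when the propensity learner alone has excess log loss $o(n^{-1/2})$. For Frank and Plackett copulas, $\widehat K_g$ is bounded away from zero whenever $\hat\pi$ is.

\section{Concluding Remarks}\label{sec:end}

We have shown that relaxing surrogacy through a copula with finite index also relaxes the demands on the learners. With a known sampling score, the coverage of the sensitivity interval depends on the better learner, while its length depends on the worse one. The index $\Lambda(C)$ measures this protection exactly, and \eqref{eq:least} attains a given level of it with the smallest departure from surrogacy.

The results have limits. They require a bounded outcome and, in the surrogate design, known assignment probabilities. The protection is absent at an endpoint set at surrogacy itself, and it weakens as an endpoint approaches surrogacy. An accurate outcome learner does not by itself remove the term $e_\omega e_g$ due to the sampling score. Unbounded outcomes and violations of comparability remain to be studied.

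\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 1--28.

Athey, S., R. Chetty, G. Imbens, and H. Kang (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. \emph{Review of Economic Studies}.

Balakrishnan, S., E. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benkeser, D., M. Carone, M. van der Laan, and P. Gilbert (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

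Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. \emph{Advances in Neural Information Processing Systems} 26.

Dorn, J., K. Guo, and N. Kallus (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120.

Fan, Y., C. Manzanares, H. Park, and Y. Qi (2026). A sensitivity analysis of the surrogate index approach for estimating long-term treatment effects. arXiv:2603.00580.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

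Jin, Y., Z. Ren, and Z. Zhou (2022). Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373.

Mossel, E. and J. Neeman (2015). Robust optimality of Gaussian noise stability. \emph{Journal of the European Mathematical Society} 17, 433--482.

Plackett, R. (1965). A class of bivariate distributions. \emph{Journal of the American Statistical Association} 60, 516--522.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

Shah, R. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

van der Laan, L., A. Luedtke, and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.
}

\appendix

\section{Proofs in Section \ref{sec:index}}

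\subsection{Proof of Lemma \ref{lem:main}}

Write $\Lambda=\Lambda(C)$. The supergradient inequality for $K+\Lambda H(r)$, together with \eqref{eq:kl}, gives $R\le\Lambda\kl(r,\hat r)$. In particular, near $(\hat r,\hat g)$ the remainder is bounded above by a multiple of the squared distance to that point.

It follows that the concave function $K+\Lambda H(g)$ lies, up to a second-order term, below the affine function through its value at $(\hat r,\hat g)$ with slope $(\widehat K_r,\widehat K_g+\Lambda H'(\hat g))$. Difference quotients of a concave function decrease along rays, so this slope is a supergradient. By \eqref{eq:kl} again, $R\le\Lambda\kl(g,\hat g)$.

Finally, $K$ is nondecreasing and $1$-Lipschitz in each argument. Apply the second-order upper bound on $R$ at $(\hat r\pm h,\hat g)$ and let $h\downarrow0$. This gives $0\le\widehat K_r\le1$, and the same argument applies to $\widehat K_g$. \qed

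\subsection{Proof of Proposition \ref{prop:fam}}

\textbf{Part (i).} The function $C_+$ is concave. Conversely, write $(u,v)$ as the mean of the comonotone distribution on the corners of the square. If $C$ is concave, Jensen's inequality gives $C(u,v)\ge\min(u,v)$, so $C=C_+$. The Hessian of $uv+\lambda H(v)$ has determinant $-1$ for every $\lambda$, so $\Lambda(\Pi)=\infty$.

\textbf{Parts (ii), (iii), and (v).} All five families are symmetric in $(u,v)$ and smooth on $(0,1)^2$. The formulas below show that $C_{uu}<0$. Write $c=C_{uv}$. Since $H''(v)=-1/\{v(1-v)\}$, the Schur complement criterion gives
\begin{equation}\label{eq:schur}
\Lambda(C)=\sup_{u,v}\ v(1-v)\Big(C_{vv}+\frac{c^2}{|C_{uu}|}\Big)_+\ \le\ \sup_{u,v}\ \frac{v(1-v)c^2}{|C_{uu}|}.
\end{equation}

\emph{Gaussian.} Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$, and $s=\sqrt{1-\vartheta^2}$. Let $f=\phi(y)\phi((x-\vartheta y)/s)/s$ be the bivariate normal density. Differentiating $C_v=\Phi((x-\vartheta y)/s)$ and its symmetric counterpart gives
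\[
C_{uu}=-\frac{\vartheta f}{\phi(x)^2},\qquad C_{vv}=-\frac{\vartheta f}{\phi(y)^2},\qquad c=\frac f{\phi(x)\phi(y)}.
\]
This Hessian also underlies the proof of Borell's inequality by Mossel and Neeman (2015). Hence
\[
C_{vv}+\frac{c^2}{|C_{uu}|}=\frac s\vartheta\,\frac{\phi((x-\vartheta y)/s)}{\phi(y)},
\]
whose supremum over $x$ is $(s/\vartheta)e^{y^2/2}$. For a standard bivariate normal vector, the square $[-|y|,|y|]^2$ has probability $1-4v(1-v)$. Its inscribed disc has probability $1-e^{-y^2/2}$. Therefore
\begin{equation}\label{eq:disc}
v(1-v)e^{y^2/2}\le1/4,
\end{equation}
with equality at $y=0$. Thus $\Lambda=s/(4\vartheta)$, and $\vartheta=\sin(\pi\varrho_K/2)$ gives (ii).

For (v), note that $c\le e^{y^2/2}/s$ and
\[
|C_{uu}|=\frac\vartheta s\exp\Big\{\frac{x^2}2-\frac{(y-\vartheta x)^2}{2s^2}\Big\}.
\]
If $\varrho_K<1/2$, then $\vartheta<s$ and the exponent is bounded below over $x\in\mathbb R$ and bounded $y$.

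\emph{Frank.} Here $C_u/(1-C_u)=e^{-\vartheta u}(1-e^{-\vartheta v})/(e^{-\vartheta v}-e^{-\vartheta})$, so $C_{uu}=-\vartheta C_u(1-C_u)$. The density is continuous and positive on the closed square, say $0<c_-\le c\le c_+$. Then $C_u\ge c_-v$ and $1-C_u\ge c_-(1-v)$. Hence $|C_{uu}|\ge\vartheta c_-^2v(1-v)$, which proves (iii) and (v).

\emph{Plackett.} Here $C=\{1+(\vartheta-1)(u+v)-\sqrt\Delta\}/\{2(\vartheta-1)\}$, where
\[
\Delta=1+2(\vartheta-1)(u+v-2uv)+(\vartheta-1)^2(u-v)^2\in[1,\vartheta^2].
\]
Differentiation gives
\[
C_{uu}=-\frac{2\vartheta(\vartheta-1)v(1-v)}{\Delta^{3/2}},\qquad
c=\frac{\vartheta\{1+(\vartheta-1)(u+v-2uv)\}}{\Delta^{3/2}} .
\]
So $c$ is bounded and $|C_{uu}|/\{v(1-v)\}$ is bounded away from zero, which proves (iii) and (v).

\emph{Clayton.} Here $C=(u^{-\vartheta}+v^{-\vartheta}-1)^{-1/\vartheta}$ and $C_u=(C/u)^{1+\vartheta}$. Thus $c=(1+\vartheta)C_uC_v/C$ and
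\[
|C_{uu}|=(1+\vartheta)\frac{C_u}u\{1-(C/u)^\vartheta\}=(1+\vartheta)\frac{C_u}uC^\vartheta(v^{-\vartheta}-1).
\]
Using $C\le\min(u,v)$,
\[
\frac{c^2}{|C_{uu}|}=\frac{(1+\vartheta)C^{1+2\vartheta}}{u^\vartheta v^{2+\vartheta}(1-v^\vartheta)}\le\frac{1+\vartheta}{v(1-v^\vartheta)}.
\]
Since $1-v^\vartheta\ge\min(1,\vartheta)(1-v)$, we obtain $\Lambda\le(1+\vartheta)/\min(1,\vartheta)$.

\emph{Gumbel.} Put $x=-\log u$, $y=-\log v$, and $A=(x^\vartheta+y^\vartheta)^{1/\vartheta}$, so that $C=e^{-A}$. Let $t=(y/A)^\vartheta$, $\beta=1-1/\vartheta$, and $B=1+(\vartheta-1)/A$. Then $C_u=(C/u)(x/A)^{\vartheta-1}$ and
\[
c=\frac{C_u}v\Big(\frac yA\Big)^{\vartheta-1}B,\qquad
|C_{uu}|=\frac{C_u}u\Big\{1-(1-t)^\beta+\frac{(\vartheta-1)t}x\Big\}\ge\frac{C_u}u\,\beta tB .
\]
The inequality uses $(1-t)^\beta\le1-\beta t$ and $x\le A$. Since $uC_u\le C=ve^{-(A-y)}$ and $(y/A)^{\vartheta-2}\le A/y$,
\[
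\frac{c^2}{|C_{uu}|}\le\frac{e^{-(A-y)}(A+\vartheta-1)}{\beta vy}\le\frac{y+\vartheta}{\beta vy}\le\frac{1+\vartheta}{\beta v(1-v)} .
\]
The last two steps use $A+\vartheta-1\le(y+\vartheta)(1+A-y)$ and $y\ge1-v$. Hence $\Lambda\le(1+\vartheta)/\beta$.

\textbf{Part (iv).} In every family, $|C_{uu}|\le M_0/\{u(1-u)\}$ for some $M_0$. For the Gaussian copula this follows from \eqref{eq:disc}. For the Frank and Plackett copulas $C_{uu}$ is bounded. For the Clayton and Gumbel copulas, the displayed formulas give the bounds $(1+\vartheta)/u$ and $\vartheta/\{u(1-u)\}$. The symmetric bound holds for $C_{vv}$.

By \eqref{eq:schur}, $c^2\le M_0(M_0+\Lambda)/\{u(1-u)v(1-v)\}$. With $M=2M_0+\Lambda$, the function $C-MH(u)-MH(v)$ therefore has a positive semidefinite Hessian. The corresponding function built from $K$ is also convex, and its tangent inequality gives the claim by \eqref{eq:kl}. \qed

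\section{Proofs in Section \ref{sec:est}}

\subsection{Proof of Theorem \ref{thm:valid}}

For every bounded $f$ we have $\E[\one_{P=O}\hat\omega f(Z)]=\varphi\,\E[(\hat\omega/\omega)f(Z)\mid P=E]$. Conditioning \eqref{eq:psi} on $(Z,P)$, and its $\hat q$ term on $(X,P)$, gives
\[
\frac{\E[\psi]}\varphi=\Big\langle\widehat K-p\hat g+\widehat K_r(\rho-\hat\rho)+\frac{\hat\omega}\omega(\widehat K_g-p)(g-\hat g)\Big\rangle .
\]
Subtracting this from \eqref{eq:tau} yields
\begin{equation}\label{eq:bias}
b=\Big\langle R+\Big(1-\frac{\hat\omega}\omega\Big)(\widehat K_g-p)(g-\hat g)\Big\rangle ,
\end{equation}
where $R$ is evaluated at $(r,g)=(\rho(Z),g_y(Z))$.

\textbf{Part (i).} Apply Lemma~\ref{lem:main} to the first term of \eqref{eq:bias}. For the second, use $|\widehat K_g-p|\le1$ and the Cauchy--Schwarz inequality.

\textbf{Part (ii).} For $\rho,\hat\rho\in[\epsilon,1-\epsilon]$, a curved copula satisfies
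\begin{align*}
K(\rho,g)&\le K(\rho,\hat g)+K_g(\rho,\hat g)(g-\hat g)-\tfrac\kappa2(g-\hat g)^2,\\
K(\rho,\hat g)&\le\widehat K+\widehat K_r(\rho-\hat\rho),\qquad |K_g(\rho,\hat g)-\widehat K_g|\le L|\rho-\hat\rho| .
\end{align*}
Let $h=L|\rho-\hat\rho|+|1-\hat\omega/\omega|$. The integrand in \eqref{eq:bias} is then at most
\[
h|g-\hat g|-\tfrac\kappa2(g-\hat g)^2\le\frac{h^2}{2\kappa}.
\]
Minkowski's inequality gives $\langle h^2\rangle\le(Le_\rho+e_\omega)^2$.

\textbf{Part (iii).} By Lemma~\ref{lem:main} and the assumptions, $|\psi|$ is bounded by a constant that depends only on $\epsilon$. Also $\varphi\ge\epsilon$. Put $\tau^*=\tau_C-b$ and $\xi_i=(\psi_i-\tau^*\one_{P_i=E})/\varphi$. The $\xi_i$ are independent, identically distributed, centered, and uniformly bounded, and
\[
\widehat\tau_C-\tau^*=\frac\varphi{\hat\varphi}\cdot\frac1n\sum_{i=1}^n\xi_i .
\]
Every subsequence has a further subsequence along which $\operatorname{Var}(\xi_i)$ converges to some $\sigma^2\ge0$. Along it, Chebyshev's inequality gives $\varphi/\hat\varphi\to1$ and $\hat\sigma_C\to\max(\sigma,\epsilon)$ in probability. The Lindeberg theorem, or Chebyshev's inequality if $\sigma=0$, gives $\sqrt n(\widehat\tau_C-\tau^*)\Rightarrow N(0,\sigma^2)$. Since $\tau_C\le\tau^*+m_n+o(n^{-1/2})$ and $z_{1-\alpha}>0$, the lower limit of the coverage probability is at least $1-\alpha$. \qed

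\subsection{Proof of Corollary \ref{cor:ci}}

We have $\Prob(1-Y>y\mid Z,P=O)=1-g_{1-y}(Z)$ except at countably many $y$ for each $Z$. Reflection therefore leaves $D$, $e_\rho$, $e_g$, and $e_\omega$ unchanged. Apply Theorem~\ref{thm:valid} with $m_n=0$ to each endpoint at level $\alpha/2$, and take a union bound. \qed

\section{Proofs in Section \ref{sec:opt}}

The proofs hide variation in the nuisance functions at a scale too fine for the sample to detect. This device is standard; see Robins and Ritov (1997), Shah and Peters (2020), and Balakrishnan et al.\ (2023).

\begin{lemma}\label{lem:hide}
Let $\nu$ be a finitely supported distribution on $[0,1]^2$ with mean $(r_0,g_0)$. There are distributions $\Prob_j$ in the submodel under which $(\rho(S),g(S))$ has law $\nu$, and such that $\Prob_j(A)\to\Prob_0(A)$ for every event $A$ determined by $n$ observations. Under each $\Prob_j$,
\[
\tau_C-\tau_0=a\Big\{\int K\,d\nu-K(r_0,g_0)\Big\},\quad
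D_\rho=a\int\kl(r,r_0)\,d\nu,\quad D_g=a\int\kl(g,g_0)\,d\nu .
\]
\end{lemma}

\begin{proof}
Take a step function $\theta:[0,1)\to[0,1]^2$ that has law $\nu$ under Lebesgue measure. Let $\Prob_j$ have $(\rho,g)(s)=\theta(js\bmod1)$. The displayed formulas follow from the definitions.

These periodic functions converge weakly to their mean $(r_0,g_0)$. The likelihood ratio of one observation with respect to $\Prob_0$ is bounded, is affine in $(\rho(S),g(S))$, and equals one at $(r_0,g_0)$. It therefore converges weakly to one. For fixed $n$, the product likelihood ratio is uniformly bounded in $j$, and its integral against any product of bounded functions of the individual observations converges. Linear combinations of such products are dense in $L^1$, so the convergence extends to $\one_A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose $\nu$ respects the radii, and let $G(\nu)=a\{\int K\,d\nu-K(r_0,g_0)\}$. An honest upper bound satisfies $\Prob_j(U\ge\tau_0+G(\nu))\ge1-\alpha$ for all $j$. By Lemma~\ref{lem:hide}, the same holds under $\Prob_0$. Thus upper bounds need the margin $G(\nu)$, and likewise lower bounds need $-G(\nu)$.

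We use one scaling fact throughout. Replacing $\nu$ by the mixture that has weight $t\in[0,1]$ on $\nu$ and $1-t$ on $(r_0,g_0)$ multiplies each of $G$, $D_\rho$, and $D_g$ by $t$.

\textbf{Part (i).} Since $\lambda<\Lambda(C)$, one of $K+\lambda H(r)$ and $K+\lambda H(g)$ is not concave. Consider the first case; the second is symmetric. By continuity, Jensen's inequality fails strictly for some two-point law $\nu$ on $(0,1)^2$. Take $(r_0,g_0)$ to be its mean. By \eqref{eq:kl}, the failure says that $G(\nu)>\lambda D_\rho(\nu)$.

If $D_\rho(\nu)>0$, take $\delta_0=D_\rho(\nu)$ and $t=\delta/\delta_0$. If $D_\rho(\nu)=0$, take $t=1$ and any $\delta_0>0$ with $\lambda\delta_0\le G(\nu)$. In both cases the radii $(\delta,\infty)$ are respected and the margin is at least $\lambda\delta$.

\textbf{Part (ii).} Let $\nu$ be the comonotone law on the four corners with mean $(r_0,g_0)$. Then $\int K\,d\nu=\min(r_0,g_0)$, so $G(\nu)>0$. Also $D_\rho=aH(r_0)$ and $D_g=aH(g_0)$. Take $t=\min\{\delta_\rho/(aH(r_0)),\delta_g/(aH(g_0))\}$, which is at most one for small radii.

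\textbf{Part (iii).} Let $\nu$ put mass $r_0$ on $(1,g_0)$ and mass $1-r_0$ on $(0,g_0)$. Then $D_g=0$, $D_\rho=aH(r_0)$, and $\int K\,d\nu=r_0g_0$, so $G(\nu)<0$. Taking $t=\delta_\rho/(aH(r_0))$ gives a margin proportional to $\delta_\rho$. Exchanging the coordinates gives one proportional to $\delta_g$. Use the larger of the two.

\textbf{Part (iv).} Set $x=\sqrt{\delta_\rho}/a$ and $y=\{\delta_gg_0(1-g_0)/a\}^{1/2}$. Let $\nu$ be uniform on the two points $(r_0,g_0)\pm(x,y)$, which lie in the square for small radii. The bound $\kl(t,s)\le(t-s)^2/\{s(1-s)\}$ shows that the radii are respected, and $G(\nu)=axy$. Replacing $y$ by $-y$ treats lower bounds. \qed

\subsection{Proof of Theorem \ref{thm:least}}

\textbf{The formula for $K^\lambda$.} A mixture of copulas is a copula. Exchanging both labels of a $2\times2$ table preserves its odds ratio, so the function $K$ associated with a Plackett copula is that same copula. Hence $K^\lambda=C^\lambda$.

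Fix $(r,g)\in(0,1)^2$. The function $I(k;r,g)$ is strictly convex in $k$, and its derivative is the log odds ratio. The maximum $V(t)=\max_k\{tk-\lambda I\}$ is therefore attained only at $k(t)=\mathrm{Pl}_{\exp(t/\lambda)}(r,g)$. We have $V(0)=0$, and $V'(t)=k(t)$ by the envelope theorem. Integrating gives $V(1)=C^\lambda(r,g)$. On the boundary of the square only one $k$ is feasible and $I=0$, so the formula holds there too.

\textbf{The bound $\Lambda(C^\lambda)\le\lambda$.} Let $(A,B)$ be binary variables with the table indexed by $(k,r,g)$. Since $I=H(r)-H(A\mid B)$,
\[
K^\lambda(r,g)+\lambda H(r)=\max_k\{k+\lambda H(A\mid B)\}.
\]
Conditional entropy is concave in the table, which is affine in $(k,r,g)$. The feasible triples form a convex set, so maximizing over $k$ preserves concavity. The same argument applies to $K^\lambda+\lambda H(g)$.

\textbf{Part (ii).} Fix $(r,g)\in(0,1)^2$ and a feasible $k$. Let $\nu_k$ put mass $g$ on $(k/g,1)$ and mass $1-g$ on $((r-k)/(1-g),0)$. Its mean is $(r,g)$. For every copula, $K(\cdot,1)$ is the identity and $K(\cdot,0)=0$. Hence
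\begin{equation}\label{eq:nuk}
\int K\,d\nu_k=k,\qquad \int\kl(r',r)\,d\nu_k(r',g')=H(r)-H(A\mid B)=I(k;r,g).
\end{equation}
If $\Lambda(C)\le\lambda$, Jensen's inequality for $K+\lambda H(r)$ gives $K(r,g)\ge k-\lambda I(k;r,g)$. Maximizing over $k$ shows that $K\ge K^\lambda$, and so $C\ge C^\lambda$.

\textbf{Completion of Part (i).} If $\Lambda(C^\lambda)\le\lambda'$ for some $\lambda'\in(0,\lambda)$, part (ii) would give $C^\lambda\ge C^{\lambda'}$. This is impossible, because $\mathrm{Pl}_\vartheta$ is strictly increasing in $\vartheta$ at interior points.

\textbf{Part (iii).} Apply Lemma~\ref{lem:hide} to $\nu_k$ at $(r_0,g_0)$, with $k$ the maximizer defining $K^\lambda(r_0,g_0)$. By \eqref{eq:nuk}, under every $\Prob_j$,
\[
\tau_C-\lambda D_\rho=a\{k-r_0g_0-\lambda I(k;r_0,g_0)\}=a\{K^\lambda(r_0,g_0)-r_0g_0\}.
\]
The right side is $\tau_{C^\lambda}$ under $\Prob_0$. The statistic $U$ is at least this number with probability at least $1-\alpha$ under each $\Prob_j$, and hence under $\Prob_0$. \qed

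\section{Proofs in Section \ref{sec:ext}}

\subsection{Proof of Proposition \ref{prop:dose}}

We have $WY=\int_0^1\int_0^1\one\{W>t,Y>y\}\,dt\,dy$. The conditional probability of this event in the experiment is $K_o(\rho_t,g_y)$, where $K_o$ is associated with $C_o$. Thus $\tau=\langle K_o(\rho,g)-pg\rangle$, which is monotone in the copula. The calculation leading to \eqref{eq:bias} holds for each $t$, and Lemma~\ref{lem:main} is pointwise. The new score is again bounded by a constant depending only on $\epsilon$. The proofs of parts (i) and (iii) therefore apply without change. \qed

\subsection{Proof of Proposition \ref{prop:conf}}

The copula restriction and Lemma~\ref{lem:main} give
\[
\Prob(W=1,Y(1)>y\mid X)\le K(\pi,g_y)\le\widehat K+\widehat K_r(\pi-\hat\pi)+\widehat K_g(g_y-\hat g_y)+\Lambda(C)\kl(\pi,\hat\pi).
\]
The integrand of $\psi^\dagger$ thus has conditional mean at most $g_y+\Lambda(C)\kl(\pi,\hat\pi)/\epsilon$. Integrating over $y$ and $X$ proves the bound. Both inequalities are equalities when the copula is $C$ and the learners are exact. \qed

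\end{document}
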